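# ON THE LIMITS OF STEP SIZE SELECTION IN PROJECTED GRADIENT DESCENT FOR MINIMIZING A QUADRATIC OVER A CLOSED SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A long step can remove the spurious fixed points of projected gradient descent (PGD). For quadratics on the unit sphere, Vu, Raich and Fu conjectured that a step size leaving only global minimizers stable gives global convergence. They also proposed extending their analysis to ellipsoids. We determine how far this principle can be carried to other constraints. Fix a closed set. Consider strongly convex quadratics, with largest Hessian eigenvalue $L$, and constant step sizes $\alpha$ such that the global minimizer is the only fixed point of PGD and attracts nearby points linearly. Among such instances where PGD still fails from some start, the infimum of $\alpha L$ takes only four values. It is infinite for spheres, affine subspaces, segments and half-lines. Apart from these, it is $2$ for convex sets, $3/2$ for convex sets with disjoint open balls removed, and $1$ for all remaining sets. Whenever it is finite, there are instances with an arbitrarily small local contraction factor whose successful starts all lie in an arbitrarily thin slab. On every non-spherical ellipsoid, failure occurs even without non-global local minimizers.

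***Index Terms*—** projected gradient descent, step size selection, global convergence, metric projection, counterexamples

## 1. INTRODUCTION

Let $\mathcal C\subset\mathbb R^n$ be nonempty and closed. We consider the problem

$$\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^TAx-b^Tx\qquad\text{subject to }x\in\mathcal C,\tag{1}$$

where $A$ is symmetric positive definite with largest eigenvalue $L$. Write $\mathcal P(y)$ for the set of points of $\mathcal C$ nearest to $y$ in the Euclidean norm. PGD with step size $\alpha>0$ starts at $x^{(0)}\in\mathcal C$ and iterates

$$x^{(t+1)}\in f_\alpha(x^{(t)}):=\mathcal P\big(x^{(t)}-\alpha(Ax^{(t)}-b)\big).\tag{2}$$

For the unit sphere, Vu, Raich and Fu [1] computed the local rate of (2). They observed that a long step can destabilize a non-global local minimizer while the global one stays stable. They conjectured that PGD then converges globally [1, Remark 1], and they named ellipsoids as the first direction in which to extend their analysis. Vu and Raich [2] later carried the local theory to general closed sets with a locally differentiable projection.

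Global guarantees have come from other arguments. The classical theory takes $\alpha<2/L$ on convex sets [3] and $\alpha<1/L$ on nonconvex sets [4]. Barber and Ha [5] treat nonconvex sets through their local concavity, and note that steps beyond $1/L$ may increase the objective. For rank constraints, Zhang [6] finds step sizes that exclude non-optimal fixed points, and points out that convergence needs a separate proof. On balls and spheres, suitable initialization gives global optimality [7, 8]. Without constraints, Meng et al. [9] exhibit cycles at locally stable step sizes in logistic regression, and Zaika and Shumaylov [10] characterize inner-product norms by the stability of steepest descent on quadratics. To our knowledge, no earlier work identifies the constraint sets on which local stability of (2) can be trusted globally.

In this paper, we assume more than [1] does: the global minimizer attracts linearly, and there is *no other fixed point at all*. For each individual closed set, we find the exact value of $\alpha L$ at which this assumption stops guaranteeing convergence from every start. The sufficiency of $1/L$ and $2/L$ is classical. Our contributions are (i) matching counterexamples on every set for which they exist, (ii) an intermediate threshold $3/(2L)$, and (iii) the complete list of sets that have no threshold. In particular, the principle of [1] extends to no ellipsoid other than the sphere. On the sphere itself, we prove convergence under our stronger assumption and make no claim under the weaker one.

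## 2. PROJECTION PROPERTIES

After a translation, the affine hull of $\mathcal C$ is a subspace $V$. Both (1) and (2) depend only on the restriction of $q$ to $V$. Restriction does not increase $L$, and any instance on $V$ extends to $\mathbb R^n$ with the same $L$. A single point is a trivial case, so **in all lemmas and proofs we assume that the affine hull of $\mathcal C$ is $\mathbb R^n$, with $n\ge1$.**

Let $\mathcal D(y)=\operatorname{conv}\mathcal P(y)$. We use three standard facts [11, 12], [13, Ch. 12].

**(P1)** The map $\mathcal P$ is locally bounded and has a closed graph. The map $\mathcal D$ is the subdifferential of the finite convex function $F(y)=\max_{x\in\mathcal C}(y^Tx-\frac12\|x\|^2)$. Hence it is monotone: $(y-y')^T(p-p')\ge0$ for $p\in\mathcal D(y)$ and $p'\in\mathcal D(y')$.

**(P2)** (Minty) Every $w\in\mathbb R^n$ has a unique decomposition $w=y+p$ with $p\in\mathcal D(y)$, and $(y,p)$ is continuous in $w$.

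**(P3)** Almost every $c\in\mathbb R^n$ is *regular*. This means that $\mathcal P(c)=\{z\}$ and that, for some matrix $H$, we have $\sup_{x\in\mathcal P(c+h)}\|x-z-Hh\|=o(\|h\|)$.

**Definition 1.** *The set $\mathcal C$ is **exceptional** if it is an affine subspace, a segment, a half-line, or a round sphere in its affine hull (two points count as a sphere). It is **perforated** if $\mathcal C=\mathcal K\setminus\bigcup_iB_i$, where $\mathcal K$ is closed and convex, and the **holes** $B_i\subset\mathcal K$ form a nonempty family of pairwise disjoint open balls of the affine hull of $\mathcal K$.*

The boundary of each hole belongs to $\mathcal C$. The next lemma recognizes perforated sets. It is a variant of results of Balaganskii [14] and of Frerking and Westphal [15], and the use of monotone operators follows [15].

**Lemma 1.** *Suppose that every set $\mathcal P(y)$ with more than one point has affine hull $\mathbb R^n$. Then $\mathcal C$ is convex or perforated.*

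*Proof.* Let $Y$ be the set of $y$ with more than one nearest point. The sets $\mathcal D(y)$, $y\in Y$, have nonempty interiors, and these interiors are disjoint by monotonicity. Thus $Y$ is countable.

Fix $y\in Y$. Suppose that a boundary point $p$ of $\mathcal D(y)$, with outer normal $\nu$, is not in $\mathcal C$. Decompose $y+p+\eta\nu=y_\eta+p_\eta$ by (P2). For small $\eta\ge0$ we have $p_\eta\notin\mathcal C$, and so $y_\eta\in Y$. A continuous path in a countable set is constant. Hence $y_\eta=y$ and $p+\eta\nu\in\mathcal D(y)$, which is impossible.

So the boundary of $\mathcal D(y)$ lies in $\mathcal C$. It therefore misses the open ball $B_y$ with center $y$ and radius $\operatorname{dist}(y,\mathcal C)$. Since $\mathcal D(y)\subset\overline{B_y}$ has interior points, $\mathcal D(y)=\overline{B_y}$.

Let $\mathcal K$ be the closed convex hull of $\mathcal C$. The balls $B_y$ are disjoint subsets of $\mathcal K\setminus\mathcal C$, and it remains to show that they cover it. A point $p\in\operatorname{int}\mathcal K$ is interior to the convex hull of finitely many points of $\mathcal C$. So $F(y)-p^Ty$ is coercive, and $p\in\mathcal D(y)$ at a minimizer $y$. If $p\notin\mathcal C$, then $y\in Y$ and $p\in B_y$.

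Finally, suppose that $p\in\partial\mathcal K$ has distance $2\delta>0$ from $\mathcal C$. Choose $p'\in\operatorname{int}\mathcal K$ with $\|p'-p\|<\delta$. Then $p'$ lies in some $B_y$. Since $\partial B_y\subset\mathcal C$, this ball also contains $p$, contradicting $p\in\partial\mathcal K$. □

**Example 1.** *The complement of an open ball and the set $\{-1,0,1\}\subset\mathbb R$ are perforated. Non-spherical ellipsoid surfaces, products of two or more circles, and the $s$-sparse vectors with $1\le s<n$ are not convex. They are not perforated either, since they contain no full sphere of their affine hull.*

## 3. THE PROJECTED GRADIENT ALGORITHM

A *run* is any sequence satisfying (2). Put $M=I-\alpha A$ and $d=\alpha b$, so that $f_\alpha(x)=\mathcal P(Mx+d)$.

**Definition 2.** *A **fixed point** is a point $z\in f_\alpha(z)$. It **attracts at rate** $\rho\in(0,1)$ if, for some constant $K$, all runs that start close enough to $z$ satisfy*

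$$\|x^{(t)}-z\|\le K\rho^t\|x^{(0)}-z\|.$$

*A **two-cycle** is a pair $x\ne x'$ with $x'\in f_\alpha(x)$ and $x\in f_\alpha(x')$.*

**Definition 3.** *An instance $(A,b,\alpha)$ is **selective** if (1) has a unique global minimizer $x_\star$, this is the only fixed point, and it attracts at some rate. A **trap** is a selective instance with a run that does not converge to $x_\star$. The **threshold** of $\mathcal C$ is*

$$\kappa(\mathcal C)=\inf\{\alpha L:\ (A,b,\alpha)\text{ is a trap}\},\qquad\inf\emptyset=\infty.$$

The next proof uses a symmetric energy of consecutive iterates. This device is known from threshold networks [16], and appears for gradient descent in [17].

**Lemma 2.** *If $\alpha L<2$ or $\mathcal C$ is compact, then every trap has a two-cycle.*

*Proof.* Define the symmetric function

$$\Psi(x,x')=\tfrac12\|x\|^2+\tfrac12\|x'\|^2-x^TMx'-d^T(x+x').$$

The set $f_\alpha(x)$ consists of the minimizers of $\Psi(x,\cdot)$ on $\mathcal C$. Hence $\Psi(x^{(t)},x^{(t+1)})$ is nonincreasing. If $\alpha L<2$, then $\|M\|<1$ and $\Psi$ is coercive. So runs are bounded under either hypothesis.

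Take a run with a limit point $x\ne x_\star$. Along a subsequence, $(x^{(t)},x^{(t+1)},x^{(t+2)})\to(x,x',x'')$. By (P1), $x'\in f_\alpha(x)$ and $x''\in f_\alpha(x')$. Since the energy converges, $\Psi(x',x)=\Psi(x',x'')$, and so $x\in f_\alpha(x')$. Finally, $x'\ne x$ because $x$ is not a fixed point. □

For a two-cycle, put $p=Mx'+d$ and $p'=Mx+d$. Then $x\in\mathcal P(p)$, $x'\in\mathcal P(p')$, and

$$(p-p')^T(x-x')=-(x-x')^TM(x-x')\le(\alpha L-1)\|x-x'\|^2.\tag{3}$$

**Lemma 3.** *Suppose that an instance has a two-cycle. If $\mathcal C$ is a sphere, or if $\mathcal C$ is perforated and $p,p'$ lie in the same hole, then the instance is not selective.*

The proof is in the appendix.

**Example 2.** *Return to $\mathcal C=\{-1,0,1\}$ from Example 1, with $A=1+m$, $b=0$ and $\alpha=1$. Then $f_\alpha(x)=\mathcal P(-mx)$, and the instance is selective for all $m>0$. For $m>1/2$ the points $\pm1$ form a two-cycle, so $\kappa(\mathcal C)\le3/2$.*

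## 4. CONVERGENCE ANALYSIS

All of our counterexamples come from one family. Let $c$ be regular, with $z$ and $H$ as in (P3). For a unit vector $v$ and $m>0$, set

$$\alpha=1,\qquad A=I+mvv^T,\qquad b=c+m(v^Tz)v.\tag{4}$$

Then $\alpha L=1+m$. With $u(x)=v^T(x-z)$, the iteration becomes $f_\alpha(x)=\mathcal P(c-m\,u(x)v)$.

**Lemma 4.** *If $\rho_0:=m\,v^THv<1$, then (4) is selective, and $x_\star=z$ attracts at every rate $\rho\in(\rho_0,1)$. Suppose also that $a,a'>0$ satisfy*

$$u\ge a'\ \text{ on }\mathcal P(c+mav),\qquad u\le-a\ \text{ on }\mathcal P(c-ma'v).\tag{5}$$

*Then (4) is a trap, and no run started outside the slab $\{-a<u<a'\}$ ever enters it.*

*Proof.* Up to a constant, $q(x)=\frac12\|x-c\|^2+\frac m2u(x)^2$. Both terms are minimized on $\mathcal C$ at $z$, the first uniquely. If $x$ is a fixed point, monotonicity at the points $c-m\,u(x)v$ and $c$ gives $-m\,u(x)^2\ge0$. So $u(x)=0$ and $x\in\mathcal P(c)=\{z\}$.

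By (P3), each $x^+\in f_\alpha(x)$ satisfies $x^+-z=-m\,u(x)Hv+o(|u(x)|)$, and $\rho_0\ge0$ by monotonicity. For small $|u(x)|$ we get $|u(x^+)|\le\rho|u(x)|$ and $\|x^+-z\|=O(|u(x)|)$. This proves attraction.

By (5) and monotonicity, $u(x)\le-a$ implies $u(x^+)\ge a'$, and $u(x)\ge a'$ implies $u(x^+)\le-a$. Condition (5) also shows that $\mathcal C$ has points outside the slab. □

A general closed set need not have a regular point where we want one, so we restate the conditions without derivatives. For any $y\in\mathbb R^n$ and unit vector $v$, let $\varphi^+(s)$ and $\varphi^-(s)$ be the maximum and minimum of $v^Tx$ over $x\in\mathcal P(y+sv)$. By (P1), $\varphi^+(s)\le\varphi^-(s')$ for $s<s'$. Also, $\varphi^+$ is upper and $\varphi^-$ is lower semicontinuous in $(y,s)$.

**Lemma 5.** *Suppose that $\tau,m,a,a'>0$ and $\rho\in(0,1)$ satisfy*

$$m\big(\varphi^+(2\tau)-\varphi^-(\tau)\big)<\rho\tau,\tag{6}$$

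$$\varphi^-(\tau+ma)-\varphi^+(2\tau)>a',\tag{7}$$

$$\varphi^-(\tau)-\varphi^+(2\tau-ma')>a.\tag{8}$$

*Then there is a trap (4) with rate $\rho$ that satisfies (5) with these $m,a,a'$.*

*Proof.* By semicontinuity, (6)–(8) survive small changes of $y$. By (P3) and Fubini's theorem, we may therefore assume that $y+sv$ is regular for almost every $s$. At such $s$, the nondecreasing function $\varphi^+$ has derivative $v^THv$. The integral of this derivative over $[\tau,2\tau]$ is at most $\varphi^+(2\tau)-\varphi^-(\tau)$. By (6), some regular point $c=y+s_0v$ with $\tau<s_0<2\tau$ has $m\,v^THv<\rho$. Since $\varphi^-(\tau)\le v^Tz\le\varphi^+(2\tau)$, inequalities (7) and (8) and monotonicity give (5). □

The main construction turns a tie between nearest points into a trap. It assumes no smoothness of $\mathcal C$.

**Lemma 6.** *Let $y\in\mathbb R^n$, let $v$ be a unit vector, and let $x\in\mathcal C$. Put*

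$$J=\varphi^+(0)-\varphi^-(0),\qquad G=v^Tx-\varphi^+(0),\qquad E=\|x-y\|^2-\operatorname{dist}(y,\mathcal C)^2,$$

*and suppose that $J,G>0$. For all $a\in(0,J)$, $\delta>E/(2G)$ and $\epsilon\in(0,1)$, there is a trap (4) with rate $\epsilon$ and $m\le\delta/a$ that satisfies (5) with some $a'\le\epsilon$.*

*Proof.* If $x'\in\mathcal C$ has $v^Tx'\le\varphi^+(0)$, then

$$\|x'-y-\delta v\|^2-\|x-y-\delta v\|^2\ge2\delta G-E>0.$$

Hence $\varphi^-(\delta)>\varphi^+(0)$. Monotonicity and semicontinuity give $\varphi^\pm(s)\to\varphi^+(0)$ as $s\downarrow0$.

The functions $\varphi^\pm$ differ at only countably many points. Choose $\tau_0>0$ so that they have a common value $\varphi(\tau_j)$ at every $\tau_j=2^{-j}\tau_0$. Put $\Delta_j=\varphi(\tau_{j-1})-\varphi(\tau_j)$, so that $\Delta_j\to0$.

We apply Lemma 5 with $\rho=\epsilon$ and $\tau=\tau_j$ for a suitable large $j$. Condition (8) holds whenever $ma'>2\tau_j$, because its left side is then at least $J$. Let $m_0=\delta/a$.

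*Case 1: $m_0\Delta_j<\epsilon\tau_j$ for infinitely many $j$.* Take $m=m_0$ and $a'=\min\{\epsilon,\frac12(\varphi^-(\delta)-\varphi^+(0))\}$. These indices satisfy (6). The large ones also satisfy (7) and $ma'>2\tau_j$.

*Case 2: $m_0\Delta_j\ge\epsilon\tau_j$ for all $j\ge j_0$.* Take

$$m=\frac{\epsilon\tau_j}{2\Delta_j}\le m_0,\qquad a'=\frac{5\Delta_j}{\epsilon}.$$

Then (6) holds, $ma'>2\tau_j$, and $a'\le\epsilon$ for large $j$.

Fix an integer $N>5/\epsilon$. The numbers $\Delta_j$, $j\ge j_0$, are positive and tend to zero. So infinitely many $j$ satisfy $\Delta_j\le\Delta_i$ for all $j_0\le i\le j$. For large such $j$ we have $ma\ge2^{N+1}\tau_j$, and therefore

$$\varphi^-(\tau_j+ma)-\varphi(2\tau_j)\ \ge\ \sum_{i=j-N}^{j-1}\Delta_i\ \ge\ N\Delta_j\ >\ a'.$$

This is (7). □

We now state the main results, which are proved in the appendix.

**Theorem 1.** *For every nonempty closed set $\mathcal C\subset\mathbb R^n$,*

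$$\kappa(\mathcal C)=\begin{cases}\infty&\text{if $\mathcal C$ is exceptional},\\ 2&\text{if $\mathcal C$ is convex and not exceptional},\\ 3/2&\text{if $\mathcal C$ is perforated and not a sphere},\\ 1&\text{if $\mathcal C$ is neither convex nor perforated}.\end{cases}$$

One might hope to rescue the principle by requiring a very good local rate. The next theorem rules this out.

**Theorem 2.** *Let $\mathcal C$ be nonempty, closed and not exceptional, and let $\epsilon\in(0,1)$. There is a trap of the form (4) such that*

*(a) $x_\star$ attracts at rate $\epsilon$;*

*(b) $x_\star$ lies in an open slab of width at most $\epsilon$, and no run started outside this slab ever enters it.*

*If $\mathcal C$ is neither convex nor perforated, one can also require that $\alpha L$ and the condition number of $A$ be at most $1+\epsilon$.*

Lemma 6 exploits a discontinuity of the projection, and its instances may have other local minimizers that are not fixed points. On ellipsoids, neither feature is needed.

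**Theorem 3.** *Let $\mathcal C=\{x:\sum_ix_i^2/\ell_i^2=1\}$, where $\ell_1\ge\dots\ge\ell_n>0$ and $\ell_1>\ell_n$. For every $\epsilon>0$ there is a trap with $\alpha L\le1+\epsilon$ and rate $0.7$ such that*

*(a) $x_\star$ is the only local minimizer of (1);*

*(b) $f_\alpha$ is single-valued and real-analytic;*

*(c) a run started uniformly at random on $\mathcal C$ converges to $x_\star$ with probability at most $\epsilon$.*

**Remark 1.** *By (a), any hypothesis that non-global local minimizers are unstable holds vacuously here. So the analogue of [1, Remark 1] is false on every non-spherical ellipsoid, however close to round. It remains false if convergence is required only from almost every start.*

## 5. NUMERICAL EXAMPLES

We give two traps that can be checked by hand. Both have the form (4) with $v=(0,1)$.

**(i) An ellipse.** Let $\mathcal C=\{x_1^2/25+x_2^2/16=1\}$, $A=\operatorname{diag}(1,1.5)$, $b=(1.84,1.575)$ and $\alpha=1$. This is the construction of Section 7.4 with $\eta=1/45$, $k=8/9$ and $w_0=3/5$. The only local minimizer is $x_\star=(4,2.4)$, and $\rho_0=256/287$.

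The gradient step sends $x$ to $(1.84,\ 1.575-x_2/2)$. The points $(1.84,0)$ and $(1.84,19/15)$ project to $(5,0)$ and $(3,3.2)$. By monotonicity, $x_2\le0$ is followed by $x_2\ge3.2$, and conversely. Every start on the lower half of the ellipse fails, although $\alpha=1.5/L$.

**(ii) The unit disk.** Let $\mathcal C=\{\|x\|\le1\}\subset\mathbb R^2$, $A=\operatorname{diag}(1,3.5)$, $b=(0.63,2.84)$ and $\alpha=1$. Here $x_\star=(0.6,0.8)$, $c=1.05\,x_\star$ and $\rho_0=6/7$.

When $x_2=0.9$, the gradient step gives the interior point $(0.63,0.59)$. When $x_2=0.6$, it gives $(0.63,1.34)$, whose projection has second coordinate above $0.9$. So no run enters the slab $0.6<x_2<0.9$ from outside. The disk thus admits a trap, while its boundary circle admits none.

## 6. CONCLUSION AND FUTURE WORK

For strongly convex quadratics and constant step sizes, we found the threshold below which a minimizer that is the only fixed point, and attracts linearly, must attract every run. The threshold depends only on which of four geometric classes contains the constraint set. Spheres are the only nonconvex sets for which it is infinite. Two further questions are (i) the corresponding thresholds for momentum methods and periodic step sizes, and (ii) how often traps occur for random objectives.

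## 7. APPENDIX

### 7.1. Proof of Lemma 3

Translating and rescaling the space changes neither $A$ nor $\alpha$. So let the sphere, or the boundary of the hole, be the unit sphere $\mathcal S$. Put $\Lambda=\infty$ in the first case and $\Lambda=1$ in the second. Then $\mathcal P(0)=\mathcal S$, and $\mathcal P(y)=\{y/\|y\|\}$ for $0<\|y\|<\Lambda$. Hence $x,x'\in\mathcal S$ and

$$Mx'+d=sx,\qquad Mx+d=s'x',\qquad 0\le s,s'<\Lambda.\tag{9}$$

Suppose that the instance is selective. Say that $z\in\mathcal S$ has *multiplier* $r$ if $Mz+d=rz$. Let $\mu=\lambda_{\max}(M)$, so that $\mu<1\le\Lambda$. We use two facts.

**(F1)** If $z$ has multiplier $r\in[0,\Lambda)$, then $z$ is a fixed point, so $z=x_\star$. Moreover $r>0$, since otherwise a run could jump from $z$ to $-z$. Near $z$, the map $f_\alpha$ sends $\mathcal S$ smoothly to itself, with derivative $QMQ/r$, where $Q=I-zz^T$. Attraction forces this matrix to have spectral radius below $1$.

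**(F2)** A point minimizes $q$ on $\mathcal S$ if and only if it has a multiplier $r\ge\mu$. This is the classical optimality condition [1, Lemma 2], with $r=1-\alpha\gamma$.

By (F1), $s,s'>0$. Put

$$\sigma=\sqrt{ss'},\qquad w=\frac{\sqrt s\,x+\sqrt{s'}\,x'}{\sqrt s+\sqrt{s'}}.$$

Then $\|w\|<1$, and (9) gives $(\sigma I-M)w=d$.

*Step 1: $\sigma>\mu$.* Suppose not, and let $\nu\in[\sigma,\mu]$ be the least eigenvalue of $M$ that is at least $\sigma$. We claim that $(\nu I-M)w'=d$ has a solution with $\|w'\|\le1$.

If $\nu=\sigma$, take $w'=w$. Otherwise consider the path $(rI-M)^{-1}d$ for $\sigma\le r<\nu$, which starts at $w$. It cannot reach $\mathcal S$, since the point reached would equal $x_\star$ by (F1) and would fail to minimize $q$ on $\mathcal S$ by (F2). Any limit point of the path as $r\uparrow\nu$ serves as $w'$.

Let $Me=\nu e$ with $e\neq0$. The line $w'+\mathbb Re$ meets $\mathcal S$, and each intersection point has multiplier $\nu$. By (F1) there is only one such point, so the line is tangent there. Then $QMQe=\nu e$, contradicting (F1).

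*Step 2: a minimizer $z$ of $q$ on $\mathcal S$ has multiplier $r\in(0,\sigma)$.* By (F2), $r\ge\mu$. If $r\ge\sigma$, then by Step 1 the vector $z=(rI-M)^{-1}(\sigma I-M)w$ has norm at most $\|w\|<1$. So $r<\sigma$.

Suppose that $r<0$. Then $M\preceq rI\prec0$, and $\bar w=-M^{-1}d=(I-rM^{-1})z$ has norm less than $1$. In particular $\bar w\in\mathcal D(0)\setminus\mathcal C$. Monotonicity at the points $Mx_\star+d$ and $0=M\bar w+d$ gives

$$(x_\star-\bar w)^TM(x_\star-\bar w)\ge0.$$

So $x_\star=\bar w$, a contradiction. Thus $0\le r<\sigma<\Lambda$, and (F1) applies to $z$.

*Step 3: contradiction.* Let $B=rI-M\succeq0$, so that $d=Bz$. By (F1), $QBQ\preceq2rI$. The matrix $B^{1/2}QB^{1/2}$ has the same eigenvalues as $QBQ$, so $BQB\preceq2rB$. Therefore

$$M^2-dd^T=r^2I-2rB+BQB\preceq r^2I.$$

On the other hand, (9) gives

$$M^2(x-x')=\sigma^2(x-x')+(s-s')d,\qquad d^T(x-x')=s-s'.$$

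So $x-x'$ is an eigenvector of $M^2-dd^T$ with eigenvalue $\sigma^2>r^2$, a contradiction. □

### 7.2. Lower bounds in Theorem 1

*Exceptional sets.* A sphere has no trap, by Lemmas 2 and 3. If $\mathcal C=\mathbb R^n$, the iteration is affine, so local attraction is global.

Let $\mathcal C\subset\mathbb R$ be a segment or a half-line, so that $M<1$ is a scalar. If $M>-1$, then $f_\alpha$ is a contraction. If $M\le-1$, an attracting fixed point must be an endpoint, say the left one. Then $Mx+d\le Mx_\star+d\le x_\star$ on $\mathcal C$, so every run reaches $x_\star$ in one step.

*Other sets.* It suffices to consider a trap with $\alpha L<2$. By Lemma 2 it has a two-cycle. The left side of (3) is nonnegative by monotonicity, so $\alpha L\ge1$. If $\mathcal C$ is convex, that side is at least $\|x-x'\|^2$ by firm nonexpansiveness, so there is no trap with $\alpha L<2$.

Now let $\mathcal C$ be perforated. Suppose that the segment $[p,p']$ misses $\mathcal C$. Then $p,p'$ lie in one hole, or both lie outside $\mathcal K$. Lemma 3 excludes the first case. In the second, $x,x'$ are the projections of $p,p'$ onto $\mathcal K$, because $\partial\mathcal K\subset\mathcal C$. The convex argument excludes this case too.

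So the segment meets $\mathcal C$, and

$$\|p-p'\|\ge\|p-x\|+\|p'-x'\|\ge\|(p-p')-(x-x')\|.$$

Squaring gives $(p-p')^T(x-x')\ge\frac12\|x-x'\|^2$. By (3), $\alpha L\ge3/2$. □

### 7.3. Upper bounds in Theorem 1, and proof of Theorem 2

**Convex sets that are not exceptional.** Here $n\ge2$ and $\mathcal C\ne\mathbb R^n$. The largest ball in $\mathcal C$ about a given interior point touches $\partial\mathcal C$. Place the origin at a touching point, and let $\nu$ be the ball's outer unit normal there. As $\eta\downarrow0$, the sets $\mathcal C/\eta$ increase, and their union has closure $\{\nu^Tx\le0\}$. Their projections therefore converge pointwise to the projection onto this half-space.

Fix $m>1$ and $\rho\in(1/m,1)$. Choose $\theta\in(1/m^2,\rho/m)$ and a unit vector $v$ with $v^T\nu=\sqrt{1-\theta}$. For the half-space and $y=0$, we have $\varphi^\pm(s)=\theta s$ when $s\ge0$, and $\varphi^\pm(s)=s$ when $s\le0$. Take $\tau=1$ and $a'=\sqrt\theta\,a$ with $a$ large. Conditions (6)–(8) become

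$$m\theta<\rho,\qquad(m\sqrt\theta-1)a>\sqrt\theta,\qquad(m\sqrt\theta-1)a>2-\theta,$$

and all three hold.

These are strict inequalities involving finitely many projections, so they also hold for $\mathcal C/\eta$ when $\eta$ is small. Apply Lemma 5 and rescale. We obtain a trap on $\mathcal C$ with $\alpha L=1+m$, rate $\rho$, and slab width $\eta(a+a')$. Letting $m\downarrow1$ gives $\kappa(\mathcal C)\le2$. Taking $\rho=\epsilon$, $m>1/\epsilon$ and $\eta$ small gives Theorem 2.

**Perforated sets that are not spheres.** Let $B$ be a hole with center $y$ and radius $R$. Since $\mathcal C\ne\partial B$, some $x\in\mathcal C$ has $\|x-y\|=R+g$ with $g>0$. For $v=(x-y)/\|x-y\|$, the quantities in Lemma 6 are

$$J=2R,\qquad G=g,\qquad E=2Rg+g^2.$$

Applying that lemma with $a=\min\{\epsilon/2,R\}$ and tolerance $\epsilon/2$ proves Theorem 2. Letting instead $a\uparrow J$ and $\delta\downarrow E/(2G)$ gives

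$$\kappa(\mathcal C)\le1+\frac{E}{2GJ}=\frac32+\frac{g}{4R}.$$

This proves $\kappa(\mathcal C)\le3/2$ if $g$ can be taken arbitrarily small.

Suppose that it cannot. The point $p=y+Rv$ is interior to $\mathcal K$. For a small open ball $U$ about $p$, the connected set $U\setminus\overline B$ lies in $\mathcal K\setminus\mathcal C$, and hence in a single hole $B'\ne B$. So $\overline{B'}\supset U\cap\partial B$. The closures of two disjoint open balls share at most one point, so $n=1$.

After a translation, $\mathcal C$ then has three consecutive points $-a<0<a'$. Take $v=1$ and $c=(a'-a)/2$, so that $z=0$ and $H=0$. For every $m>1/2$ we have $c+ma>a'/2$ and $c-ma'<-a/2$. Thus (5) holds, and again $\kappa(\mathcal C)\le3/2$.

**Sets that are neither convex nor perforated.** By Lemma 1, some $Z=\mathcal P(y)$ has at least two points and has affine hull $W\ne\mathbb R^n$. We will slide $y$ until a point outside $W$ almost ties with $Z$.

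Place the origin at the projection of $y$ onto $W$. Then $W$ is a subspace, $y\in W^\perp$, and all points of $Z$ have the same norm $r>0$. Let $\omega>0$ be the least width of $Z$ over unit directions in $W$. For $y'\in W^\perp$ and any $z\in Z$, put

$$E_{y'}(x)=\|x-y'\|^2-\|z-y'\|^2=\|x\|^2-r^2-2x^Ty'.$$

Choose a unit vector $e\in W^\perp$ with $e^Tx>0$ for some $x\in\mathcal C$, and let

$$\lambda_0=\inf\Big\{\frac{E_y(x)}{2e^Tx}:\ x\in\mathcal C,\ e^Tx>0\Big\}\in[0,\infty).$$

Given $\eta\in(0,1)$, put $\lambda=\max\{0,\lambda_0-\eta\}$ and $y'=y+\lambda e$. Either $\lambda=0$ or $\lambda<\lambda_0$. In both cases $E_{y'}(x)=E_y(x)-2\lambda e^Tx$ is positive on $\mathcal C\setminus Z$, so $\mathcal P(y')=Z$.

Choose $x\in\mathcal C$ with $e^Tx>0$ and $E_y(x)<2(\lambda_0+\eta)e^Tx$. This inequality bounds $\|x\|$ independently of $\eta$. Write $x=sw+he'$ with unit vectors $w\in W$ and $e'\in W^\perp$, where $s\ge0$ and $h\ge e^Tx>0$. Then

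$$0\le E_{y'}(x)<4\eta h.$$

The left inequality gives $r^2-s^2\le h^2+2\|y'\|h$. Hence $r-s\le\beta h$ for a constant $\beta\ge0$ independent of $\eta$.

Put $N=\sqrt{1+(\beta+1)^2}$ and $v=(w+(\beta+1)e')/N$. For the triple $(y',v,x)$, the quantities in Lemma 6 satisfy

$$J\ge\frac\omega N,\qquad G\ge\frac{s+(\beta+1)h-r}{N}\ge\frac hN,\qquad\frac E{2G}<2\eta N.$$

Take $a=\frac12\min\{\epsilon,\omega/N\}$ and $\delta=2\eta N$, with $\eta$ so small that $\delta\le\epsilon a$. Lemma 6, with tolerance $\epsilon/2$, gives a trap with $m\le\epsilon$, rate $\epsilon/2$, and slab width at most $\epsilon$. This proves Theorem 2 and $\kappa(\mathcal C)\le1$. □

### 7.4. Proof of Theorem 3

Let $\Gamma=\ell_1^2-\ell_n^2>0$, let $\eta>0$, and let $e_i$ be the coordinate vectors. The function

$$\psi(w)=\frac{(1+\eta)w}{\sqrt{1-w^2}}-w$$

maps $(-1,1)$ onto $\mathbb R$ and has $\psi'\ge\eta$. Define an arc of $\mathcal C$ and a full line by

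$$x(w)=\ell_1\sqrt{1-w^2}\,e_1+\ell_nw\,e_n,\qquad y(w)=\frac{(1+\eta)\Gamma}{\ell_1}e_1+\frac{\Gamma\psi(w)}{\ell_n}e_n.$$

For all $i$ we have $y_i(w)=(1+\lambda/\ell_i^2)\,x_i(w)$, where

$$\lambda=\frac{(1+\eta)\Gamma}{\sqrt{1-w^2}}-\ell_1^2>-\ell_n^2.$$

So $x(w)$ is the unique minimizer of the strictly convex function $\|x-y(w)\|^2+\lambda\sum_ix_i^2/\ell_i^2$. Hence $\mathcal P(y(w))=\{x(w)\}$. Moreover, $\lambda$ is a simple root of $\sum_i\ell_i^2y_i^2/(\ell_i^2+\lambda)^2=1$. By the implicit function theorem, $\mathcal P$ is single-valued and analytic near the whole line.

Use (4) with $c=y(w_0)$, $v=e_n$ and $m=k\Gamma/\ell_n^2$, where $0<k<1$. Every gradient step lands on the line, which proves (b). In the coordinate $w=x_n/\ell_n$, the iteration and its local rate are

$$\psi(w^+)=\psi(w_0)-k(w-w_0),\qquad\rho_0=k/\psi'(w_0).\tag{10}$$

For (a), the global minimizer is unique by the first two sentences of the proof of Lemma 4. Substitute $x_i=\ell_i\xi_i$. Problem (1) becomes the minimization of $\frac12\xi^T\tilde A\xi-\tilde b^T\xi$ on the unit sphere, with

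$$\tilde A=\operatorname{diag}(\ell_1^2,\dots,\ell_{n-1}^2,\ \ell_n^2+k\Gamma),\qquad\tilde b_1=(1+\eta)\Gamma,\qquad\tilde b_i=0\quad(1<i<n).$$

Martínez [18] showed that a non-global local minimizer satisfies $(\tilde A-\gamma I)\xi=\tilde b$, with $\gamma$ strictly between the two smallest eigenvalues of $\tilde A$ (see also [8, Lemma 3.4]). Such a $\gamma$ is not an eigenvalue, so $\xi_i=0$ for $1<i<n$. Since $k<1$, the largest eigenvalue is $\ell_1^2$, so $\gamma<\ell_1^2$ and $\xi_1>0$. The point therefore lies on the arc $x(w)$. But

$$\frac{d}{dw}\,q(x(w))=\Gamma\big(\psi(w)-\psi(w_0)+k(w-w_0)\big)$$

vanishes only at $w_0$, which corresponds to $x_\star$. This proves (a).

Finally, take $w_0=h$, $k=h^2$ and $\eta=h^3$, and let $h\downarrow0$. Then $m\to0$, $\rho_0\to2/3$, and $2\psi(h\zeta)/h^3\to\zeta^3$ for each fixed $\zeta$. By (10), condition (5) holds for the slab $-h/2<w<11h/7$ provided that

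$$\psi(h)+\tfrac32h^3\ge\psi(11h/7),\qquad\psi(h)-\tfrac47h^3\le\psi(-h/2).$$

After multiplication by $2/h^3$, these tend to the strict inequalities $4>1331/343$ and $-1/7<-1/8$. So they hold for small $h$, and Lemma 4 applies. The surface measure of the part of $\mathcal C$ inside the slab tends to zero, which proves (c). □
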